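# Privacy Admission from Few Statistics of the Request

Claude

*Autonomous unpublished manuscript*

## Abstract

When past releases are recorded only through finitely many Rényi differential privacy (RDP) bounds, keeping the whole privacy profile of a new request permits admissions that keeping its moments does not. We determine how much of the request is needed. The request is fixed independently of past outputs, and a deterministic accountant queries linear statistics of its privacy-loss law, such as profile values, Rényi moments or other $f$-divergences. The accountant must refuse every request whose worst-case composed value exceeds $\delta$, and admit every request whose value is at most $\delta/(1+\eta)$. For fixed $\varepsilon>0$, sufficiently small $\delta$, and every $\eta\ge\sqrt\delta$, the worst RDP record requires

$$\Theta\left(1+\frac{\log(1/\delta)}{\eta+\sqrt\eta}\right)$$

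queries. The lower bound allows adaptive queries with exact answers, and already holds for an order-two record and pure $\varepsilon$-DP requests. The matching upper bound uses queries chosen before the request is seen. It does not depend on the number or size of the RDP orders. One ingredient is an explicit formula that evaluates the worst-case composition from $n+2$ profile values, within a factor 42 and an additive error $2^{-n}$.

## 1 Introduction

Suppose an accountant inherits a list of RDP bounds for past releases and is asked whether one more release fits an $(\varepsilon,\delta)$ budget. Anonymous (2027) showed that the representation of the new request matters. Reducing it to RDP moments can block a safe release, which becomes admissible when its full profile is composed with the worst history allowed by the list.

That comparison leaves the amount of necessary information open. Moments might simply be a poor choice, so that a few better numbers would do as well as the profile. Alternatively, a small cap $\delta$ might force the accountant to read the profile at very many thresholds. The grid margin in Theorem 4 of that paper is at least half the mesh width. On a fixed interval, reducing it to $\eta\delta$ takes at least order $1/(\eta\delta)$ nodes.

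We settle the question up to absolute constants, for fixed $\varepsilon$, small $\delta$, and relative tolerance $\eta\ge\sqrt\delta$. Put $L=\log(1/\delta)$. For the worst record, a tolerance $\eta\le1$ requires order $L/\sqrt\eta$ statistics, and a tolerance $1\le\eta\le L$ requires order $L/\eta$. Thus no bounded number of linear statistics gives a constant-factor guarantee as $\delta\to0$. Logarithmically many do, however many orders the record contains.

Section 3 states the model and the result. Section 4 gives a single request that is hard for every choice of statistics. Section 5 constructs the two matching accountants. The appendices contain complete proofs.

## 2 Related Work

The admission problem, its composition identity, and the comparison between direct optimization and a reusable historical profile are due to Anonymous (2027). That paper's separations concern multiplied order-two moment bounds. Our lower bound concerns arbitrary linear statistics and arbitrary deterministic decision rules. Optimal conversion of RDP (Mironov, 2017) to a privacy profile corresponds to a request that discloses nothing (Riess et al., 2026).

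Dominating pairs give valid composition bounds (Zhu et al., 2022). These bounds can be loose, since profile suprema need not commute with composition (Regehr et al., 2026). Bok (2026) exhibits a loss from dominating pairs in DP-SGD. In our model, composition with a prepared dominating pair is one query.

Numerical accountants discretize known privacy-loss laws (Gopi et al., 2021), recently on multiscale grids (Feldman & Shenfeld, 2026). We borrow chord interpolation and the associated splitting of probability mass from Doroshenko et al. (2022). The exponent in $\eta^{-1/2}$ is the classical one for polygonal approximation of a convex function (Rote, 1992). The additional difficulty here is that one grid must serve every request and every history compatible with arbitrarily many moment bounds.

The lower bound uses the atomic representation theorem of Richter (1957). The block construction uses total positivity of order two (Karlin, 1968) and is similar in spirit to the discretization of quasi-concave functions (Gogatishvili & Pick, 2003).

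## 3 Admission from a Request Summary

We work in one ordered direction and write $\gamma=e^\varepsilon>1$.

**Historical receipt.** A history is the law of a likelihood ratio $X>0$ with $\mathbb EX=1$. A receipt is a finite list of bounds

$$\mathbb EX^{a_j}\le M_j,\qquad a_1<a_2<\cdots,\qquad a_j\in(-\infty,0)\cup(1,\infty),$$

with at least one exponent above one. A bidirectional RDP order $\alpha$ contributes the exponents $\alpha$ and $1-\alpha$. Tail moments are covered by this definition; we do not impose hard support constraints.

If some $M_j=1$, then $X=1$ and one profile value decides admission. We therefore assume that every $M_j>1$. The compatible class $\mathcal U$ consists of the histories satisfying

$$\mathbb E\psi_j(X)\le1\quad\text{for all }j,\qquad \psi_j(x)=\frac{x^{a_j}-1-a_j(x-1)}{M_j-1}.$$

Each $\psi_j$ is nonnegative and convex, and vanishes at one.

**Fixed request.** A request $F=(P,Q)$ is chosen independently of past outputs and uses fresh randomness. Its profile is $h_F(t)=\sup_A\{P(A)-tQ(A)\}$. Let $\pi_F$ be the law under $P$ of $T=\gamma\,dQ/dP$, using the absolutely continuous part of $Q$. This is the privacy-loss law after a change of variable, and $\mathbb ET\le\gamma$. By Theorem 11 of Anonymous (2027), the worst composed value at $\varepsilon$ is

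$$W_F=\sup_{\mathcal U}\mathbb Eg(X),\qquad g(x)=\mathbb E(x-T)_+=x\,h_F(\gamma/x).$$

The function $g$ is convex, nondecreasing and 1-Lipschitz, with $(x-\gamma)_+\le g(x)\le x$.

**Queries and admission rule.** A *linear statistic* is an integral $\int f\,d\pi_F$, where $f$ is Borel and bounded on compact subsets of $(0,\infty)$. Examples include profile values, Rényi moments, $f$-divergences, and the composed value of $F$ with any prepared experiment.

A *$K$-query accountant* knows the receipt and the budget. It deterministically chooses at most $K$ statistics, possibly adaptively, receives their exact values, and decides. It is *sound* if it admits only requests with $W_F\le\delta$. It has *tolerance $\eta$* if it admits all requests with $W_F\le\delta/(1+\eta)$. We count queries, not arithmetic operations.

Let $K^*(\varepsilon,\delta,\eta)$ be the least $K$ for which every receipt has a sound $K$-query accountant with tolerance $\eta$.

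**Theorem 1 (Information needed from the request).** *There are absolute constants $c,C>0$ with the following property. For every $\varepsilon>0$ there is $\delta_0(\varepsilon)>0$ such that, for $0<\delta\le\delta_0(\varepsilon)$ and $\eta\ge\sqrt\delta$,*

$$c\left(1+\frac{\log(1/\delta)}{\eta+\sqrt\eta}\right)\le K^*(\varepsilon,\delta,\eta)\le C\left(1+\frac{\log(1/\delta)}{\eta+\sqrt\eta}\right).$$

*The upper bound is attained by nonadaptive queries.*

Checking the reverse direction as well at most doubles the count. The hard receipt and request below are symmetric, so the lower bound also applies when admission requires both directions.

## 4 When a Short Summary Blocks Admission

We use the order-two receipt from the separations of Anonymous (2027):

$$\mathbb EX^2\le1+\beta,\qquad \mathbb EX^{-1}\le1+\beta. \tag{1}$$

Every probability law $\pi$ on $[1,\gamma^2]$ with mean $\gamma$ defines a pure $\varepsilon$-DP request, by taking $P=\pi$ and $Q(dt)=(t/\gamma)\pi(dt)$. This request has $\pi_F=\pi$. Let $F_0$ be given by the density

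$$\kappa\min\{1,(\gamma/t)^3\}\quad\text{on }[1,\gamma^2],\qquad \kappa^{-1}=\gamma-1+\tfrac12(\gamma-\gamma^{-1}).$$

Direct integration gives mass one and mean $\gamma$. Substituting $t\mapsto\gamma^2/t$ shows that exchanging $P$ and $Q$ leaves this law unchanged.

**Theorem 2 (Indistinguishable requests).** *Let $0<\beta<1$ and $2\sqrt\beta\le y_0<\gamma-1$. Under receipt (1), $W_{F_0}\le\kappa\beta/2$. For any $K$ linear statistics, there is a pure $\varepsilon$-DP request $F_1$ with at most $K+3$ outputs that agrees with $F_0$ on all of them and satisfies*

$$W_{F_1}\ge\frac{\kappa\beta}{2}\cdot\frac{z\coth z}{1+\beta/y_0^2},\qquad z=\frac{\log((\gamma-1)/y_0)}{2(K+4)}.$$

For $F_0$, the objective $g$ is exactly quadratic on $[1,\gamma]$. Histories at logarithmically many scales are therefore almost equally harmful. A request with few outputs can reproduce the queried statistics and also the average harm over these scales. Its objective is piecewise linear, so some scale must be worse than average.

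Both regimes of Theorem 1 come from the factor $z\coth z$. It behaves as $1+z^2/3$ near zero and as $z$ at infinity.

## 5 Accountants Prepared from the Receipt

### 5.1 Small tolerance from a fixed grid

Let $Z\subset(0,\infty)$ be a finite set with endpoints $\ell<1<u$. Define $\bar g$ by interpolating $g$ linearly between the nodes of $Z$, and by setting $\bar g(x)=g(\ell)$ below $\ell$ and $\bar g(x)=g(u)+x-u$ above $u$. Then $\bar g\ge g$. The bound $\overline W_F=\sup_{\mathcal U}\mathbb E\bar g(X)$ uses only $|Z|$ profile values.

**Theorem 3 (One grid for all requests).** *For every receipt, every $\gamma>1$, and all $\eta,\zeta\in(0,1]$, there is a set $Z$ with*

$$|Z|\le C\eta^{-1/2}\log\frac{2\gamma}{\eta\zeta}$$

*such that every request satisfies $W_F\le\overline W_F\le(1+\eta)W_F+\zeta$. The constant $C$ is absolute.*

The grid is chosen so that splitting a compatible history between adjacent nodes barely increases any normalized moment. Resolving each order separately would be too expensive. A high order needs a fine mesh only after its constraint overtakes those of much lower orders. Before that point, its interpolation error can be charged to a single lower constraint.

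### 5.2 Large tolerance from a block formula

Let $\tau=\sup_{\mathcal U}\mathbb E(X-1)_+\in(0,1]$. For $x>1$, put

$$\phi_0(x)=\frac1\tau,\qquad \phi_j(x)=\frac{\psi_j(x)}{x-1}\quad(j\ge1),\qquad b(x)=\frac1{\max_{j\ge0}\phi_j(x)}.$$

The function $b$ is continuous and nonincreasing, with limits $\tau$ at one and zero at infinity. Let $x_0$ solve $b(x_0)=x_0-1$. Set $b_i=2^{-i}b(x_0)$ and choose $x_0<x_1<\dots<x_n$ with $b(x_i)=b_i$.

Form the matrix $N_{ji}=b_i\phi_j(x_i)$. The largest entry of each column is one. Partition $\{0,\dots,n-1\}$ from left to right into blocks $I_1,\dots,I_q$, making each block the longest interval on which some single row is at least $1/2$. All of this depends only on the receipt and $n$.

For a request, define

$$c_i=b_{i+1}\frac{g(x_{i+1})-g(1)}{x_{i+1}-1},\qquad S=\sum_{k=1}^q\max_{i\in I_k}c_i.$$

**Theorem 4 (Block formula).** *For every receipt, request and $n\ge1$,*

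$$W_F\le g(x_0)+4S+2^{-n}\le42\,W_F+2^{-n}.$$

*For each integer $d\ge1$, there are also $1+\lceil n/d\rceil$ linear statistics, independent of the request, that determine a bound $U_F$ with*

$$W_F\le U_F\le122\,d\,W_F+2^{-n}.$$

Within a block, the scales compete for one moment budget, which gives a maximum. Different blocks can be used simultaneously at constant cost, which gives a sum. This structure allows $d$ consecutive values $c_i$ to be replaced by their total at a cost of only $O(d)$.

### 5.3 Comparison with profile reuse

The best reusable historical profile is $H(t)=\sup_{\mathcal U}\mathbb E(X-t)_+$. It gives the one-query bound $R_F=\int H\,d\pi_F\ge W_F$. Apply Theorem 2 to this statistic, with $y_0=2\sqrt\beta$. As $\beta\to0$,

$$R_{F_0}=R_{F_1}\ge W_{F_1}\ge\left(\tfrac1{25}\log(1/\beta)-O_\varepsilon(1)\right)W_{F_0}.$$

The close agreement between reuse and direct optimization in the experiments of Anonymous (2027) therefore does not hold uniformly. The block formula is also prepared once per receipt, and its multiplicative loss stays bounded.

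## 6 Conclusion

In the range of Theorem 1, logarithmically many numbers about the request are necessary and sufficient for any fixed relative tolerance. Adaptive queries and more elaborate linear statistics improve the worst-case count by at most a constant factor.

The constants are not optimized, and we make no claim of a numerical advantage at a particular practical cap. The theorem takes the worst case over receipts. The optimal count for each individual receipt, and the count for $\eta<\sqrt\delta$, are not determined here.

## References

Anonymous. Privacy admission from incomplete Rényi differential privacy histories. Submission to ICLR, 2027.

J. Bok. Can Rényi accountants beat lossless accountants for DP-SGD? arXiv:2610.17120, 2026.

V. Doroshenko, B. Ghazi, P. Kamath, R. Kumar, and P. Manurangsi. Connect the dots: Tighter discrete approximations of privacy loss distributions. *PoPETs*, 2022(4):552–570, 2022.

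V. Feldman and M. Shenfeld. Fast privacy loss accounting for random allocation via multiscale FFT. arXiv:2610.42117, 2026.

A. Gogatishvili and L. Pick. Discretization and anti-discretization of rearrangement-invariant norms. *Publicacions Matemàtiques*, 47, 2003.

S. Gopi, Y. T. Lee, and L. Wutschitz. Numerical composition of differential privacy. In *NeurIPS*, 2021.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

I. Mironov. Rényi differential privacy. In *IEEE CSF*, 2017.

M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat, and M. Lécuyer. Privacy filters are captured by residues: A characterization of free natural filters and the cost of adaptivity. arXiv:2602.15815, 2026.

H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM*, 3, 1957.

A. Riess, J. F. Gomez, F. du Pin Calmon, J. A. Schnabel, and G. Kaissis. Optimal conversion from Rényi differential privacy to $f$-differential privacy. arXiv:2602.04562, 2026.

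G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.

Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. In *AISTATS*, 2022.

## A Notation and Result Locations

Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change between occurrences. A bar over a function denotes chord interpolation in the variable $x$. Appendices B, C and D prove Theorems 2, 3 and 4. Appendix E deduces Theorem 1.

## B Indistinguishable Requests

We use the following theorem of Richter (1957). Given a probability measure on an interval and $p$ integrable real functions, there is a probability measure on that interval with at most $p+1$ atoms and the same $p$ integrals.

*Proof of Theorem 2.* Write $g_0,g_1$ for the objectives of $F_0,F_1$. The density of $\pi_{F_0}$ vanishes below one and is at most $\kappa$. Hence $g_0(x)\le\kappa(x-1)^2/2$ everywhere, with equality on $[1,\gamma]$. Since $\mathbb E(X-1)^2\le\beta$, we obtain $W_{F_0}\le\kappa\beta/2$.

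Put $y_1=\gamma-1$ and $\Lambda=\log(y_1/y_0)$. Apply Richter's theorem to $\pi_{F_0}$ on $[1,\gamma^2]$, preserving the $K$ statistics, the mean, and the integral of

$$t\longmapsto\int_{y_0}^{y_1}(1+y-t)_+\,y^{-3}\,dy.$$

The resulting law defines a pure $\varepsilon$-DP request $F_1$ with at most $K+3$ outputs. By Fubini's theorem,

$$\int_{y_0}^{y_1}g_1(1+y)\,y^{-3}\,dy=\kappa\Lambda/2. \tag{2}$$

Let $\lambda=\max_{y_0\le y\le y_1}g_1(1+y)/y^2$. The function $g_1(1+y)$ has at most $K+4$ affine pieces on $[y_0,y_1]$. On one piece $[v,w]$, let $y_*$ minimize the nonnegative convex function $\lambda y^2-g_1(1+y)$. Its tangent at $y_*$ is nonnegative on $[v,w]$, so

$$g_1(1+y)\le\lambda(2y_*y-y_*^2)\qquad(v\le y\le w).$$

This piece therefore contributes to (2) at most

$$\lambda\left[2y_*\left(\frac1v-\frac1w\right)-\frac{y_*^2}{2}\left(\frac1{v^2}-\frac1{w^2}\right)\right]\le2\lambda\frac{w-v}{w+v}=2\lambda\tanh\left(\tfrac12\log\frac wv\right).$$

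The inequality maximizes the quadratic over all real $y_*$. The logarithmic lengths of the pieces sum to $\Lambda$. Concavity of $\tanh$ on $[0,\infty)$ gives $\kappa\Lambda/2\le2\lambda(K+4)\tanh z$, that is,

$$\lambda\ge(\kappa/2)\,z\coth z.$$

Take $y\in[y_0,y_1]$ attaining $\lambda$. Let $X$ equal $x_+=1+y$ with probability $\beta/(y^2+\beta)$, and $x_-=1-\beta/y>0$ otherwise. Then

$$\mathbb EX=1,\qquad\mathbb EX^2=1+\beta,\qquad\mathbb EX^{-1}=1+\frac{\beta}{x_+x_-}.$$

Since $y\ge2\sqrt\beta$ and $\beta<1$, we have $x_+x_-=1+y-\beta/y-\beta\ge1$. This history satisfies (1), and hence

$$W_{F_1}\ge\frac{\beta\lambda y^2}{y^2+\beta}\ge\frac{\beta\lambda}{1+\beta/y_0^2}.\qquad\square$$

## C One Grid for All Requests

### C.1 Local estimates

For $x>1$, write $s=\log x$, $\partial_s=x\,d/dx$, and $A_j=\max\{a_j,2\}$.

**Lemma 5.** *For $x>1$ and $j\ge1$,*

$$0\le\partial_s\log\psi_j\le A_j+2/s,\qquad\text{and}\qquad \partial_s\log\psi_j\ge a_j\ \text{ if }a_j>1. \tag{3}$$

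*Suppose a cell $s'\le s\le s'+\Delta$, with $s'>0$, has $\theta:=(A_j+1/s')\Delta\le1$. Then, throughout the cell,*

$$\bar\psi_j-\psi_j\le C\theta^2\psi_j. \tag{4}$$

*Proof.* Drop the index. Taylor's formula gives

$$\psi(x)=\frac{a(a-1)}{M-1}(x-1)^2\int_0^1v\,\bigl(x-v(x-1)\bigr)^{a-2}\,dv.$$

We have $\partial_s\log(x-v(x-1))\in[0,1]$ and $\partial_s\log\bigl((x-1)^2\bigr)\le2+2/s$. This proves the upper bound in (3). The function $\psi$ is increasing on $(1,\infty)$. For $a>1$, so is $\psi(x)/x^a$, whose derivative is a positive multiple of $x^{-a-1}(x-1)$. This proves both lower bounds.

Put $y=1-1/x$. For $0\le v\le1/(2+2Ay)$, Bernoulli's inequality gives $(1-vy)^{a-2}\ge(1-vy)^A\ge1/2$. Restricting the integral to these $v$ yields

$$x^2\psi''(x)\le16(A+1/y)^2\psi(x)\le36(A+1/s)^2\psi(x),$$

where we used $1/y\le1+1/s$ and $A\ge2$.

On the cell, $x$ varies by a factor at most $e^{1/2}$. By (3), $\psi$ varies by a factor at most $e^2$. The chord error is at most $\max\psi''$ times one eighth of the squared length of the cell in $x$. This proves (4). $\square$

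### C.2 A mesh for all constraints

Fix $0<\xi\le10^{-4}$ and $B\ge1/\xi$. Add the constraint function $\psi_0\equiv1$, and set

$$\Psi=\max_{j\ge0}\psi_j,\qquad u=\max\{x\in[1,B]:\Psi(x)\le B\},\qquad J=[e^{1/B},ue^{-1/B}].$$

Take $J$ to be empty if $\log u\le2/B$.

**Lemma 6.** *The interval $J$ has a partition into at most $C\xi^{-1/2}\log B$ cells such that*

$$\int_J(\bar\psi_j-\psi_j)\,d\nu\le C\xi\qquad\text{for all }j\text{ and all }\nu\in\mathcal U.$$

*This holds whether or not the receipt has an exponent above one.*

*Proof.* We describe points and cells by their $s$-coordinates. Put $j\ge1$ in group $r$ if $2^{r-1}<A_j\le2^r$, and let $r_*=\lceil2\log_2B\rceil$.

If $r>r_*$, then $a_j>B^2$. By (3), $\psi_j\le Be^{-a_j/B}\le Be^{-B}\le1/B\le\xi$ on $J$. Such constraints satisfy the conclusion for every partition.

*Crossing points.* Consider a nonempty group with $5\le r\le r_*$. Let $J_r$ be the part of $J$ with $s\ge2^{4-r}$, and suppose that it is nonempty. Call $\psi_0$ and the functions in groups at most $r-3$ the *lower functions* for $r$. On $J_r$, their logarithmic slopes are at most $2^{r-2}$, by (3). The slopes in group $r$ are at least $2^{r-1}$.

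Let $s_r$ be the first point of $J_r$ where the maximum of group $r$ is at least the maximum of the lower functions. If there is no such point, let $s_r$ be the right endpoint. We need two consequences.

First, to the right of $s_r$, only groups $r-2$ and higher can attain $\Psi$. Thus, almost everywhere on that part of $J_r$,

$$\partial_s\log\Psi\ge2^{r-3}. \tag{5}$$

Second, suppose $s_r$ is not the left endpoint of $J_r$. Let $\psi_i$ be a largest lower function at $s_r$. It is at least every function of group $r$ there. Comparing slopes gives, for every $j$ in group $r$,

$$\psi_j\le e^{-2^{r-2}(s_r-s)}\psi_i\qquad\text{on the part of }J_r\text{ with }s\le s_r. \tag{6}$$

*The partition.* Summing over the groups just considered, define

$$\rho(s)=1+\frac1s+\partial_s\log\Psi+\sum_r2^r e^{-2^{r-4}|s-s_r|}.$$

All terms are nonnegative. On $J$ we have $1/B\le s\le\log B$ and $1\le\Psi\le B$, and each term of the sum has integral at most 32. Therefore $\int\rho\,ds\le C\log B$ over $J$.

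Divide $J$ into $O(\xi^{-1/2}\log B)$ cells with $\int\rho\,ds\le\sqrt\xi$ on each. Also insert every $s_r$ and the left endpoint of every $J_r$, which adds at most $2r_*$ nodes.

*The error.* Every cell $[s',s'']$, of width $\Delta$, satisfies $\Delta\le\sqrt\xi$ and $\Delta/s'\le2\sqrt\xi$. Fix $j$ in a group $r\le r_*$. There are three cases.

1. Suppose $r\le4$ or $s''\le2^{4-r}$. Then $A_j\le16\max\{1,1/s'\}$, so $\theta\le34\sqrt\xi\le1$. By (4), the error is at most $C\xi\psi_j$.

2. Suppose the cell lies in $J_r$ to the right of $s_r$. By (5), $2^r\Delta\le8\sqrt\xi$. The error is again at most $C\xi\psi_j$.

3. Suppose the cell lies in $J_r$ to the left of $s_r$. Put $v=2^{r-4}(s_r-s'')$. By (6), $\psi_j\le e^{-4v}\psi_i$ on the cell. If $e^{-4v}\le\xi$, then $\bar\psi_j\le\xi\bar\psi_i$. Otherwise $\sqrt\xi e^v<\xi^{1/4}\le1/10$. The term for $r$ in $\rho$ gives
$$16e^{-v}\bigl(1-e^{-2^{r-4}\Delta}\bigr)\le\sqrt\xi,$$
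and hence $2^r\Delta\le2\sqrt\xi e^v$. Thus $\theta\le4\sqrt\xi e^v\le1$. By (4), the error is at most $C\xi e^{2v}\psi_j\le C\xi\psi_i$.

The index $i$ depends only on the group; take $i=0$ if case 3 does not occur. Throughout $J$,

$$\bar\psi_j-\psi_j\le C\xi(\psi_j+\psi_i)+\xi\bar\psi_i.$$

Fix $\nu\in\mathcal U$ and let $E=\max_j\int_J(\bar\psi_j-\psi_j)\,d\nu$, which is finite. Integration gives $E\le2C\xi+\xi(1+E)$. Since $\xi\le1/2$, the lemma follows. $\square$

### C.3 From the mesh to the composed value

*Proof of Theorem 3.* Above one, use the nodes of Lemma 6 together with $1$ and $u$.

For the nodes below one, reverse the experiment. Put $f^*(x)=xf(1/x)$, and define $\nu^*$ by $\int f\,d\nu^*=\int f^*\,d\nu$. Then $\psi_j^*$, for $j\ge1$, is the constraint function with exponent $1-a_j$ and bound $M_j$. If $\nu\in\mathcal U$, then $\nu^*$ is a history satisfying this reversed receipt.

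Apply the same construction to the reversed receipt, obtaining $u^*$ and $J^*$. Add the reciprocals of its nodes to $Z$, so that $\ell=1/u^*$. The map $f\mapsto f^*$ preserves affine functions, and therefore commutes with chord interpolation at reciprocal nodes. On the set $J'=J\cup\{1/x:x\in J^*\}$, we conclude that

$$\int_{J'}(\bar\psi_j-\psi_j)\,d\nu\le C_1\xi\qquad(j\ge1,\ \nu\in\mathcal U),$$

with an absolute constant $C_1$.

Let $X$ be a compatible history. When $X\in J'$, move it randomly to the endpoints of its cell, preserving its conditional mean. Otherwise leave it unchanged. The resulting variable $X'$ has mean one and satisfies $\mathbb E\psi_j(X')\le1+C_1\xi$. Mixing its law, with weight $1/(1+C_1\xi)$, with a point mass at one gives a member of $\mathcal U$. Since $g(1)\ge0$,

$$\mathbb E[\bar g(X);X\in J']+\mathbb E[g(X);X\notin J']=\mathbb Eg(X')\le(1+C_1\xi)W_F.$$

It remains to bound $\mathbb E[\bar g(X)-g(X);X\notin J']$.

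- The remaining cells in $[\ell,u]$ have logarithmic width at most $2/B$. On them, the Lipschitz property gives $\bar g(x)-g(x)\le4x/B$. They contribute at most $4/B$.
- Above $u$, we have $\bar g(x)\le x$ and $g(x)\ge x-\gamma$. Either $u=B$ or some $\psi_j(u)=B$. In both cases, Markov's inequality gives $\Pr(X>u)\le1/B$. This tail contributes at most $\gamma/B$.
- Below $\ell$, we have $\bar g-g\le\ell$. Either $\ell=1/B$, or some $\psi_j(\ell)=B\ell$ and $\Pr(X<\ell)\le1/(B\ell)$. This tail contributes at most $1/B$.

Consequently $\overline W_F\le(1+C_1\xi)W_F+(\gamma+5)/B$. Choose $\xi=\eta/\max\{C_1,10^4\}$ and $B=\max\{1/\xi,(\gamma+5)/\zeta\}$. Lemma 6 gives the stated number of nodes. $\square$

## D The Block Formula

Each $\phi_j$ is positive and nondecreasing, by convexity of $\psi_j$. Moreover,

$$\phi_{j'}/\phi_j\text{ is nondecreasing whenever }j'>j. \tag{7}$$

For $j=0$ this is immediate. For $j\ge1$, the ratio $\psi_{j'}''/\psi_j''$ is a positive multiple of $x^{a_{j'}-a_j}$. Both functions and their first derivatives vanish at one. Two applications of the monotone form of l'Hôpital's rule give (7).

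Write $p_k=\min I_k$ and $p_{q+1}=n$.

**Lemma 7 (Bounded overlap).** *Every row $j$ satisfies*

$$\sum_{k=1}^q\ \max_{p_k\le i\le p_{k+1}}N_{ji}\le5.$$

*Proof.* Let $j(i)$ be the largest row index with $N_{j(i),i}=1$. For $i\le i'$, property (7) gives

$$N_{ji'}\le N_{ji}N_{j(i),i'}\quad\text{if }j\le j(i),\qquad N_{ji}\le N_{ji'}N_{j(i'),i}\quad\text{if }j\ge j(i'). \tag{8}$$

The first inequality shows that $j(i)$ is nondecreasing in $i$.

For a fixed row $j$, call column $i$ *rising* if $j>j(i)$, and *falling* otherwise. Rising columns precede falling columns. By (8), the row is nondecreasing on the former and nonincreasing on the latter. Its entries of size at least $1/2$ therefore form an interval.

For $k<q$, maximality of $I_k$ now implies that no row is at least $1/2$ at both $p_k$ and $p_{k+1}$. In particular,

$$N_{j(p_k),p_{k+1}}<1/2,\qquad N_{j(p_{k+1}),p_k}<1/2. \tag{9}$$

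If $p_k$ is falling, the $k$th maximum in the lemma equals $N_{j,p_k}$. By (8) and (9), these maxima decrease by a factor at least two as $k$ increases. Their sum is at most two.

If $k<q$ and $p_{k+1}$ is rising, the maximum equals $N_{j,p_{k+1}}$. These maxima decrease by a factor at least two as $k$ decreases. Their sum is also at most two.

At most one term remains: the block in which rising changes to falling, or the last block if all columns are rising. It contributes at most one. $\square$

*Proof of Theorem 4.* Let $\mathcal P$ be the set of nonnegative measures $\sigma$ on $[x_0,\infty)$ with $\int\phi_j\,d\sigma\le1$ for all $j\ge0$. Using a function $\phi_j$ that is largest at $x_i$, we obtain

$$\sigma([x_i,\infty))\le b_i\le2^{-i}. \tag{10}$$

Put $G(x)=(g(x)-g(1))/(x-1)$. This function is nondecreasing and takes values in $[0,1]$.

*Upper bound on $W_F$.* For $\nu\in\mathcal U$, the restriction $\sigma$ of $(x-1)\nu(dx)$ to $[x_0,\infty)$ belongs to $\mathcal P$. Monotonicity of $g$ gives

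$$\int g\,d\nu\le g(x_0)+\int G\,d\sigma.$$

Fix a block $I_k$ and a row $j$ that is at least $1/2$ on it. For $i\in I_k$ and $x\in[x_i,x_{i+1})$, we have $\phi_j(x)\ge1/(2b_i)=1/(4b_{i+1})$. Thus

$$G(x)\le G(x_{i+1})\le4c_i\phi_j(x).$$

The whole block contributes at most $4\max_{i\in I_k}c_i$ to $\int G\,d\sigma$. By (10), the interval $[x_n,\infty)$ contributes at most $2^{-n}$. Hence $W_F\le g(x_0)+4S+2^{-n}$.

*Lower bound on $W_F$.* Let $\sigma\in\mathcal P$ have total mass $|\sigma|$. By (10), $|\sigma|\le b_0=x_0-1\le\tau$, so $\int(x-1)^{-1}d\sigma\le1$. Choose $\nu^\circ\in\mathcal U$, and put

$$\tau'=\int(x-1)_+\,d\nu^\circ=\int(1-x)_+\,d\nu^\circ\le\tau.$$

The measure

$$\frac{\tau'}{2\tau}\,\frac{\sigma(dx)}{x-1}+\frac{|\sigma|}{2\tau}\,\nu^\circ\big|_{(0,1)}(dx)$$

has mass at most one. It integrates $x-1$ to zero and each $\psi_j$, $j\ge1$, to at most one. Placing the remaining mass at one produces a compatible history. Letting $\tau'$ approach $\tau$ gives

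$$W_F\ge\frac12\int\frac{g(x)}{x-1}\,d\sigma\ge\frac12\int G\,d\sigma. \tag{11}$$

A single atom of mass $b_0$ at $x_0$ belongs to $\mathcal P$. The first inequality in (11) gives $g(x_0)\le2W_F$.

Next, choose $i_k\in I_k$ maximizing $c_i$, and place mass $b_{i_k+1}/5$ at $x_{i_k+1}$ for each $k$. This measure belongs to $\mathcal P$ by Lemma 7. Therefore $S\le10W_F$, and $g(x_0)+4S\le42W_F$.

*Fewer statistics.* Divide $\{0,\dots,n-1\}$ into $\lceil n/d\rceil$ consecutive chunks of at most $d$ indices. Query $g(x_0)$ and the sum of the $c_i$ over each chunk. Each of these is a linear statistic.

Form $S'$ by adding the sums of all chunks that meet more than one block. Then, for each block, add the largest sum of a chunk contained in it, if there is one.

Each $c_{i_k}$ is either a separate summand in the first part or is bounded by its block's term in the second. Hence $S\le S'$. Each block meets at most two chunks of the first kind and supplies at most one of the second, so $S'\le3dS$. The bound $U_F=g(x_0)+4S'+2^{-n}$ thus satisfies

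$$W_F\le U_F\le(2+120d)W_F+2^{-n}\le122\,d\,W_F+2^{-n}.\qquad\square$$

## E The Query Count

*Proof of Theorem 1.* Write $L=\log(1/\delta)$.

*Lower bound.* Use receipt (1) with

$$\beta=\frac{2\delta}{\kappa(1+\eta)},\qquad y_0=\beta^{1/8}.$$

Since $\beta\le2\delta/\kappa$, we can choose $\delta_0(\varepsilon)$ so that, for all $\delta\le\delta_0(\varepsilon)$ and $\eta\ge\sqrt\delta$, the hypotheses of Theorem 2 hold and

$$\log\frac{\gamma-1}{y_0}\ge\frac L9,\qquad \frac\beta{y_0^2}=\beta^{3/4}\le\frac{\sqrt\delta}{2}\le\frac\eta{1+\eta}.$$

A sound $K$-query accountant with tolerance $\eta$ must admit $F_0$. Apply Theorem 2 to the statistics it queries on $F_0$. By induction over the queries, it makes the same queries and receives the same answers on $F_1$. It therefore admits $F_1$, and soundness gives

$$z\coth z\le(1+\eta)(1+\beta^{3/4})\le1+2\eta.$$

From $\sinh z/z\le e^{z^2/6}$ we have

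$$(z\coth z)^2=z^2+\frac{z^2}{\sinh^2z}\ge1+\frac{2z^2}3.$$

Thus $z\le\frac52(\eta+\sqrt\eta)$, which yields

$$K+4\ge\frac{L}{45(\eta+\sqrt\eta)}.$$

Also $K\ge1$, because the accountant must distinguish $F_0$ from a request with disjoint supports, for which $W_F=1$. These two inequalities give the lower bound.

*Upper bound.* Assume also that $\delta_0(\varepsilon)\le1/(16\gamma)$.

For $\sqrt\delta\le\eta\le1$, apply Theorem 3 with relative error $\eta/2$ and additive error $\zeta=\eta\delta/4$. Admit exactly when $\overline W_F\le\delta$. This rule is sound. It has tolerance $\eta$, since

$$\frac{(1+\eta/2)\delta}{1+\eta}+\frac{\eta\delta}4\le\delta.$$

It uses $O(\eta^{-1/2}\log(16\gamma/(\eta^2\delta)))=O(L/\sqrt\eta)$ queries. For $1<\eta<244$, use the rule for $\eta=1$.

For $\eta\ge244$, apply Theorem 4 with $n=\lceil\log_2(2/\delta)\rceil$ and $d=\lfloor\eta/244\rfloor$. Admit exactly when $U_F\le\delta$. This rule is sound, and $W_F\le\delta/(1+\eta)$ implies $U_F\le\delta/2+\delta/2$. It uses $1+\lceil n/d\rceil=O(1+L/\eta)$ queries.

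In every case, the queries are fixed before the request is seen. $\square$
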